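# Distributed User Profiling: Rounds versus Profile Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomozei and Massoulié showed that users who talk only to their neighbours in a sparse similarity graph can compute short profiles that reveal who shares whose taste. Their convergence theorem gives no running time. We determine to first order how many rounds any algorithm needs in their model, with $N$ users, positive class affinities, and average degree of order $\omega=N^{o(1)}$ tending to infinity. Write $D=\log N/\log\omega$. We make two contributions.

i) We prove that any $\ell$-bit summary of the graph and its hidden classes is nearly independent of the radius-$r$ neighbourhood of a random user, provided $\ell\,\omega^r\le N^{1-\varepsilon}$. This holds far beyond the point $\omega^r=\sqrt N$ at which neighbourhoods begin to overlap, and the exponent is optimal.

ii) We deduce lower bounds for profiling and give matching algorithms. For profiles of constant length, the optimal number of rounds is bounded, $(1/2+o(1))D$ or $(1+o(1))D$, according to an explicit criterion on the model. In the last case, the optimum for profiles of $N^\beta$ bits is $(\max(1/2,1-\beta)+o(1))D$, while profiles that cluster in Euclidean space need $(1-o(1))D$ rounds in every dimension.

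## 1 Introduction

A recommendation service without a central server must learn about taste from exchanges between users. Tomozei and Massoulié [1] divide this work into two stages.

- Each user computes a *profile* by passing messages along the edges of a sparse similarity graph.
- Users with similar profiles then vote on items.

In a block model of taste, they prove that the leading eigenvectors of the graph give profiles that cluster by class. They also compute these eigenvectors by combining Oja's algorithm with gossip.

We ask how far the first stage can be accelerated by any method. The design of [1] leaves an interesting freedom here. Users never have to agree on names for the classes, since the second stage only compares profiles. A longer profile might therefore save rounds. To measure this, we place few restrictions on the algorithm.

**Assumption 1.** Each user knows her identifier, those of her neighbours, and the parameters of the model. In each synchronous round she may send arbitrary messages to her neighbours. Private and shared random coins are available, and computation is unrestricted.

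**Assumption 2.** After $r$ rounds, each user outputs a profile of $\ell$ bits. A comparison rule receives two profiles and declares whether their owners belong to the same class.

Such a scheme is *consistent* if the declaration is correct with probability $1-o(1)$ for two independent uniform users.

A user sees about $\omega^r$ others in $r$ rounds. While this number is much smaller than $\sqrt N$, two users see disjoint trees and lower bounds are easy. Beyond that point they see many of the same vertices and edges. They could conceivably use these as a common reference, without knowing which ones are common. Our main task is to rule this out.

Section 3 states the classification and proves the lower bounds. Section 4 gives the matching algorithms and determines how much a broadcasting server can help. Section 5 concludes.

## 2 Related Work

Kempe and McSherry [2] bound the running time of a distributed eigenvector computation in terms of the mixing time of the graph. Becchetti et al. [3] recover communities in $O(\log N)$ rounds by averaging, and Mallmann-Trenn et al. [4] treat asynchronous gossip. These are upper bounds for particular algorithms.

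Kanade, Mossel and Schramm [5] record the folklore fact that $o(\log N)$ rounds cannot separate symmetric classes. The argument rests on the independence of two neighbourhoods, which is known while they have fewer than $N^{1/2-\varepsilon}$ vertices [6, Lemma 4.1]. This is the largest range we know to have been covered, and our Lemma 4 is of this standard kind. Theorem 2 doubles the radius and allows an arbitrary summary of the data as side information. The link between colour refinement and branching processes used in Lemma 4 is also known [7].

For spectral clustering oracles, Kapralov et al. [8] and Shen et al. [9] give algorithms whose space times query time is roughly $N$. The lower bound in [9] concerns algorithms of bounded memory that access the graph only through random walks. In contrast, our summary may be computed from the entire graph and the true classes, and each user sees her entire neighbourhood.

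Theorem 2 is closest in form to bounds on preprocessing in cryptography, where an algorithm has $\ell$ bits of advice and reads $m$ entries of a random table of size $N$. Presampling [10, 11] replaces the advice by about $\ell m$ fixed entries. Avoiding these entries requires $\ell m^2\ll N$. For non-adaptive reading, Shearer-type inequalities reach $\ell m\ll N$ [12, 13]. For adaptive reading the square can be necessary [14]. The exploration of a neighbourhood is adaptive, and we show that it nevertheless obeys the better bound.

Our proof iterates the conditioning argument of Montanari [15] and Raghavendra and Tan [16]. The iteration defines a Markov chain, which we analyse by a contractive coupling in the spirit of Bubley and Dyer [17].

The algorithms of Section 4 adapt the sphere comparison method of Abbe and Sandon [18]. We take from that work the splitting of edges, the use of several radii to isolate eigenvalues, and comparison with reference vertices. Estimating intersections from a shared sample goes back to Broder [19]. What we add is a set of implementations that meet the lower bounds.

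## 3 Limits of Local Exchanges

Table 1 collects the notation. Logarithms are natural unless a base is shown, and "whp" means with probability $1-o(1)$.

| Symbol | Meaning |
|---|---|
| $\sigma_u$ | Class of user $u$ |
| $x=(\sigma,G)$ | A *state*: the classes and the similarity graph |
| $\mathcal N_t(S)$ | Users within distance $t$ of the set $S$ |
| $V_r(u)$ | *View* of $u$: her identifier and all edges meeting $\mathcal N_r(u)$ |
| $X_r(u;x)$ | *Labelled view*: $V_r(u)$ and the classes of all users in $\mathcal N_{r+1}(u)$ |
| $d_{TV}$ | Total variation distance between laws |

*Table 1: Notation.*

By induction on $r$, everything user $u$ knows after $r$ rounds is a function of $V_r(u)$ and the coins.

### 3.1 Similarity-based Profiling

#### 3.1.1 Statistical Model

We use the model of [1]. The users $1,\dots,N$ are partitioned uniformly at random into $K\ge2$ classes $C_k$ of sizes $\alpha_kN>0$. Given the classes, each pair $uv$ is an edge independently with probability $\omega b_{\sigma_u\sigma_v}/N$, where $B=(b_{kj})$ is symmetric. Let $\mathsf P$ be the law of the state, and put
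$$M=B\,\mathrm{diag}(\alpha),\qquad d=\omega\max_k\sum_jM_{kj},\qquad D=\frac{\log N}{\log\omega}.$$
Every expected degree is at most $d$.

*Colour refinement* produces partitions $\mathcal P_0,\mathcal P_1,\dots$ of the set of classes. The first has a single block. Two classes share a block of $\mathcal P_{s+1}$ if they share a block of $\mathcal P_s$ and their rows of $M$ have equal sums over every block of $\mathcal P_s$. The sequence reaches a *stable partition* within $K-1$ steps.

An *automorphism* is a permutation $\pi$ of the classes that preserves $\alpha$ and $B$. We call the model

- *resolved* if the stable partition consists of singletons;
- *symmetric* if it has an automorphism other than the identity;
- *rigid* otherwise.

By induction, $k$ and $\pi(k)$ always share a block, so the three cases are exclusive.

#### 3.1.2 Scaling Assumptions

We use the following conditions:
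$$K,\alpha,B\text{ are fixed},\quad 0<b_{kj}\le1,\quad\text{and the rows of }B\text{ are distinct};\tag{1a}$$
$$\omega\to\infty,\qquad\omega=N^{o(1)}.\tag{1b}$$
Distinct rows are necessary for the classes to be distinguishable. Condition (1b) includes the regime $\omega=C\log N$ of [1]. It implies that $D\to\infty$ and that $c^D=N^{o(1)}$ for every constant $c>0$.

#### 3.1.3 The Number of Rounds

A task has *threshold* $\rho D$ if, for every $\varepsilon>0$, it can be done in $(\rho+\varepsilon)D$ rounds but not in $(\rho-\varepsilon)D$ rounds.

**Theorem 1.** *Assume (1). Fix $\beta\ge0$ and allow profiles of $\max(\lceil\log_2K\rceil,N^\beta)$ bits.*

*(a) In a resolved model, consistent profiling is possible in $K-1$ rounds.*

*(b) In a rigid model, it has threshold $D/2$.*

*(c) In a symmetric model, it has threshold $\max(1/2,1-\beta)D$.*

*In every model, $(1+\varepsilon)D$ rounds suffice with profiles of $\lceil\log_2K\rceil$ bits and messages of $O(\log^2N)$ bits.*

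All three cases occur with two classes. Take $b_{11}=1$ and $b_{12}=1/2$. With $b_{22}=3/4$, the model is resolved for $\alpha=(1/2,1/2)$ and rigid for $\alpha=(1/3,2/3)$. With $b_{22}=1$ and $\alpha=(1/2,1/2)$, it is symmetric. Each example satisfies the spectral conditions of [1, Theorem 1] in dimension two.

### 3.2 Forgetting a Short Summary

The lower bound in (c) comes from the following inequality. It does not assume (1), so it allows constant degrees and zero entries in $B$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $r\ge0$ and $\ell\ge1$. Let $x\sim\mathsf P$, and let $W$ take at most $2^\ell$ values, with arbitrary dependence on $x$. Let $x'\sim\mathsf P$ and a uniform user $v$ be independent of each other and of $(x,W)$. Then*
$$d_{TV}\Big(\big(W,X_r(v;x)\big),\big(W,X_r(v;x')\big)\Big)\le\eta(\ell,r):=C(\log N)^3\sqrt{\frac{\ell\,d^{r+2}}{N}}.$$

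We give the main steps here and prove the lemmas in the appendix. The idea is to replace $x$ gradually by an independent state, in steps too small for an observer of $W$ and one view to notice.

Put $\Lambda=24\log N$. Call a state *typical* if $|\mathcal N_t(w)|\le\Lambda d^t$ for all $w$ and $t$.

**Lemma 1.** *A state drawn from $\mathsf P$ is typical with probability at least $1-3N^{-2}$.*

For an integer $n\ge1$, define a *resampling step* from a state $x$ as follows.

1. Choose $i$ uniformly in $\{0,\dots,n-1\}$, and choose $i$ independent uniform users.
2. Draw $\hat x$ from $\mathsf P$, conditioned on these users having the same labelled views as in $x$.

This step preserves $\mathsf P$. If $n$ is large, it is hard to notice.

**Lemma 2.** *Let $x,W,v$ be as in Theorem 2, and obtain $\hat x$ from $x$ by a resampling step with fresh randomness. Then*
$$d_{TV}\Big(\big(W,X_r(v;x)\big),\big(W,X_r(v;\hat x)\big)\Big)\le\sqrt{\ell/n}.$$

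If $n$ is not too large, repeated steps erase the initial state. This needs proof, because the part that is kept depends on the state. Let $\Delta(x,x')$ count the users whose classes differ and the pairs whose edge status differs.

**Lemma 3.** *Resampling steps from two typical states $x,x'$ can be coupled so that*
$$\mathbb E\,\Delta(\hat x,\hat x')\le\frac{26(r+1)\Lambda^3d^{r+2}\,n}{N}\,\Delta(x,x').$$

The reason is that a differing edge lies at depth $t$ from a chosen user with probability about $d^t/N$. It then affects about $d^{r-t}$ users. The product is $d^r/N$ at every depth.

*Proof of Theorem 2.* We may assume $\eta<1$. Set
$$n=\left\lfloor\frac{N}{52(r+1)\Lambda^3d^{r+2}}\right\rfloor,\qquad\tau=\lceil3\log_2N\rceil.$$
For $C$ large, $\eta<1$ implies $r+1\le\log_2N$ and $n\ge1$. Hence $n\ge cN/(d^{r+2}\log^4N)$ for an absolute $c>0$.

Run two resampling chains from $x_0=x$ and $x_0'=x'$. Use the coupling of Lemma 3 when both states are typical, and independent steps otherwise. Given $W$ and the past of both chains, each chain makes an ordinary resampling step from its own state. Therefore all the states have law $\mathsf P$, and $x'_\tau$ is independent of $W$.

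Initially $\Delta\le N^2$, and each step from typical states at least halves its expectation. With Lemma 1, this gives
$$\mathbb P(x_\tau\ne x_\tau')\le2^{-\tau}N^2+6\tau N^{-2}=O(1/N).$$
Lemma 2 applies to $(x_s,W)$ for every $s$. By the triangle inequality, the distance in the theorem is at most $\tau\sqrt{\ell/n}+O(1/N)$, which is at most $\eta$ for $C$ large. ∎

### 3.3 Consequences for Profiling

**Proposition 1.** *Let $d\ge2$, let $\pi$ be an automorphism, and let $u,v$ be independent uniform users. Let $Z_u$ be any $\ell$-bit function of $u$, the state and the coins. Let $\psi\in[-1,1]$ be any function of $u$, $Z_u$, $V_r(v)$ and the coins. Then, for every class $k$,*
$$\Big|\mathbb E[\psi\mid\sigma_u=\sigma_v=k]-\mathbb E[\psi\mid\sigma_u=k,\ \sigma_v=\pi(k)]\Big|\le\frac{2\,\eta(\ell+\log_2K,r)}{\alpha_k^2}.$$

*Proof.* Fix $u$ and the coins, and apply Theorem 2 with $W=(Z_u,\sigma_u)$. The quantity
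$$\psi\,\mathbf 1_{\{\sigma_u=k\}}\big(\mathbf 1_{\{\sigma_v=k\}}-\mathbf 1_{\{\sigma_v=\pi(k)\}}\big)$$
is a function of $W$ and the labelled view of $v$, with values in $[-1,1]$. If the view is taken in $x'$, its mean is zero, because applying $\pi$ to the classes of $x'$ preserves $\mathsf P$ and leaves the graph unchanged. Its true mean is therefore at most $2\eta$ in absolute value. Average over $u$ and the coins. Both conditioning events have probability $\alpha_k^2$. ∎

For small radii we use the usual tree approximation.

**Lemma 4.** *Assume (1), and let $r\le(1/2-\varepsilon)D$. Fix one or two users and condition on their classes. Their views are whp disjoint trees. Up to $o(1)$ in total variation, the joint law of the views depends on these classes only through their blocks in the stable partition.*

*Proof of the lower bounds in Theorem 1.* If the model is not resolved, two classes $k\ne k'$ share a block. For $r\le(1/2-\varepsilon)D$, Lemma 4 shows that no rule distinguishes a pair of classes $(k,k)$ from $(k,k')$. The error probability is thus bounded away from zero.

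If the model is symmetric and $r\le(1-\beta-\varepsilon)D$, the bound in Proposition 1 is at most $N^{-\varepsilon/2+o(1)}$. Take $\psi$ to be the comparison rule and choose $k$ with $\pi(k)\ne k$. ∎

The profiles of [1] are real vectors. Neither unlimited precision nor extra dimensions make such profiles cluster sooner.

**Corollary 1.** *Let $d\ge 2$ and let $\pi$ be an automorphism. Suppose that each user $u$ computes $z_u\in\mathbb R^L$ in $r$ rounds, for any $L$. Then the means of $e^{-\|z_u-z_v\|^2/2}$ under the two conditionings of Proposition 1 differ by at most $4\,\eta(1+\log_2K,r)/\alpha_k^2$.*

*Proof.* We use a random feature of Rahimi and Recht [20]. Add to the shared coins a standard Gaussian vector $g$ and a uniform phase $\phi$. Let $Z_u$ be a random sign with mean $\cos(\langle g,z_u\rangle+\phi)$, and put $\psi=Z_u\cos(\langle g,z_v\rangle+\phi)$. Averaging $\psi$ over the new coins gives $\frac12e^{-\|z_u-z_v\|^2/2}$. Apply Proposition 1. ∎

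In [1, Theorem 1], typical distances tend to zero within a class and stay bounded below between classes. In a fixed symmetric model, Corollary 1 excludes this whenever $\eta\to0$. In particular, if $\omega$ is at least of order $\log N$, no algorithm produces such profiles in $\log_dN-9$ rounds. This covers the iteration of [1] with any gains and any locally computed initialisation.

**Remark 1.** Consider two symmetric classes $\pm1$ and a constant degree $d\ge2$. For estimates $\hat\sigma_u\in\{\pm1\}$ computed in $r$ rounds, the same argument with $W=\sigma_u\hat\sigma_u$ gives
$$\mathbb E\Big(\frac1N\sum_u\sigma_u\hat\sigma_u\Big)^2\le2\eta(1,r).$$
So even a positive correlation with the classes needs $\log_dN-O(\log\log N)$ rounds, however strong the signal.

### 3.4 Application: Content Recommendation

The rating model of [1] is a bipartite block model with $N$ users and $\gamma N$ items. Theorem 2 applies to this graph, with $v$ uniform among its $(1+\gamma)N$ vertices. The proof is unchanged when the two sides are specified in advance, since the exchanges of classes in Appendix C then stay within a side.

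Take two equal classes on each side, with affinity $a$ between corresponding classes and $b\ne a$ otherwise. Allow both users and items to relay messages along the rating graph.

**Corollary 2.** *Fix two items $f\ne f'$ and any $\ell$-bit function $W$ of the state and the coins. A uniform user ranks the items using $W$ and $r$ rounds of communication. Given that their classes differ, she is right with probability at most $1/2+O(\eta(\ell+2,r))$.*

*Proof.* Fix the coins and apply Theorem 2 to $(W,\sigma_f,\sigma_{f'})$. Exchanging the two classes on both sides of $x'$ preserves its law and reverses the user's true preference. With the view taken in $x'$, her conditional success probability is therefore $1/2$. The conditioning, that $v$ is a user and $\sigma_f\ne\sigma_{f'}$, has probability bounded below. ∎

Let $W$ list the profiles of everyone who rated $f$ or $f'$. By Lemma 1 there are whp $O(d\log N)$ such users, and we truncate the list otherwise. From $W$ and her own profile, a user can evaluate any local vote on the two items. Under (1b), profiles of $N^\beta$ bits computed in $(1-\beta-\varepsilon)D$ rounds therefore make the vote of [1] asymptotically no better than a coin toss, however vicinities are defined.

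## 4 Matching Algorithms

We assume (1) throughout this section. The constant $\varepsilon>0$ is taken small in terms of $\beta$.

### 4.1 A Method for Comparing Users

Let $\mu_a$ be the eigenvalues of $M$. Choose eigenvectors $y_a$ that are orthonormal for the inner product with weights $\alpha$. Then
$$M^j\,\mathrm{diag}(\alpha)^{-1}=\sum_a\mu_a^j\,y_ay_a^\top\qquad(j\ge1).\tag{2}$$
For $g\in\{0,1\}$, put $\Gamma_g=\sum_{\mu_a\ne0}\mu_a^g\,y_ay_a^\top$. We have $\Gamma_1=B=M\Gamma_0$. Since the rows of $B$ are distinct,
$$\Gamma_0(k,k)+\Gamma_0(k',k')-2\Gamma_0(k,k')=\sum_{\mu_a\ne0}\big(y_a(k)-y_a(k')\big)^2>0\qquad(k\ne k').\tag{3}$$
This is the squared distance between the limiting spectral profiles of [1] in dimension $\mathrm{rank}(M)$.

Using shared coins, give each edge colour 1 or 2 uniformly, and put each user in a sample $R$ independently with probability $q$. Let $S^i_t(u)$ be the set of users at distance exactly $t$ from $u$ in colour $i$. Put $\bar\omega=\omega/2$.

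**Lemma 5.** *Fix $\sigma$, a user $u$ and a colour $i$, and let $\varepsilon D\le t\le(1-\varepsilon)D$. Let the row vector $H_s$ count the members of $S_s^i(u)$ in each class. Whp, uniformly in these choices:*

*(a) $|S^i_s(u)|\le\omega^s$ for $s\le t+K$;*

*(b) $H_ty_a=(\bar\omega\mu_a)^t\big(y_a(\sigma_u)+o(1)\big)$ whenever $\mu_a\ne0$;*

*(c) $H_{t+j}=\bar\omega^jH_tM^j+O(\omega^{t+j}N^{-\varepsilon/3})$ for $j\le K$.*

Given radii $t,t'\le D$, use polynomial interpolation to choose coefficients with
$$\sum_{j=1}^Kc_{g,j}\,\mu^j=\mu^{g-t-t'}\tag{4}$$
for every nonzero eigenvalue $\mu$. We can take $|c_{g,j}|\le e^{O(D)}=N^{o(1)}$. Define
$$T_g(u,v)=\frac Nq\sum_{j=1}^Kc_{g,j}\,\bar\omega^{-(t+t'+j)}\,\big|S^1_{t+j}(u)\cap S^2_{t'}(v)\cap R\big|.$$

**Lemma 6.** *Suppose that $t,t'\in[\varepsilon D,(1-\varepsilon)D]$ and $q\,\omega^{t+t'}\ge N^{1+\varepsilon}$. Given $\sigma$, whp*
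$$T_g(u,v)=\Gamma_g(\sigma_u,\sigma_v)+o(1),$$
*uniformly in $\sigma,u,v$, with $u=v$ allowed. The same holds after deleting one fixed user other than $u,v$.*

We also use a simple observation. Suppose the expected number of users holding a wrong guess is $o(N)$. Then a uniform user $u$ whp has
$$\omega M_{\sigma_uj}+o(\omega)\text{ neighbours in each class }j,\text{ of whom }o(\omega)\text{ guess wrongly}.\tag{5}$$
The first count follows from Chebyshev's inequality. For the second, $\mathbb E\sum_w\deg(w)^2=O(N\omega^2)$, so by Cauchy–Schwarz the wrong users have expected total degree $o(N\omega)$.

### 4.2 Proof of the Upper Bounds in Theorem 1

**Resolved models.** Suppose that all but $o(N)$ users know their block of $\mathcal P_s$, and announce it. By (5), a typical user estimates the sums of her row of $M$ over these blocks to within $o(1)$. She thus learns her block of $\mathcal P_{s+1}$. After $K-1$ rounds she knows her class.

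**Long profiles.** Let $0<\beta\le1/2$; for larger $\beta$, use the scheme for $1/2$. Take
$$t=t'=\lceil(1-\beta+2\varepsilon)D\rceil,\qquad q=N^{1+\varepsilon}\omega^{-2t}\le1.$$
After $t+K$ rounds, user $u$ outputs the lists $S^1_{t+j}(u)\cap R$ for $1\le j\le K$, and the list $S^2_t(u)\cap R$. Their expected total length is $O(q\omega^{t+K}\log N)\le N^{\beta-\varepsilon+o(1)}$ bits, so whp they fit in the profile.

Two profiles determine $T_0(u,u)+T_0(v,v)-2T_0(u,v)$. By Lemma 6 and (3), comparing this number with a small positive constant is consistent.

**Short profiles and short messages.** Take $q=1$, $t=\lfloor(1-\varepsilon)D\rfloor$ and $t'=\lceil3\varepsilon D\rceil$. Users $1,\dots,n$ serve as landmarks. Let $n\le\log N$ tend to infinity so slowly that $n$ times the failure probability in Lemma 6 tends to zero. Whp every class contains a landmark.

First, flood colour 1 from each landmark for $t+K$ rounds. Each user learns which of the sets $S^1_{t+j}(w)$, $w\le n$, contain her.

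Next, for each such set, count the non-backtracking walks of length $t'$ in colour 2 from each user to the set. A user initially sends her membership indicator. Afterwards she sends each neighbour the sum of the messages received from her other neighbours. Capping counts at $N$, this takes $t'$ rounds with messages of $O(\log^2N)$ bits.

By Lemma 4, the view $V_{t'}(v)$ is whp a tree, so these counts are the intersections that define $T_1(w,v)$. Rounding to the nearest entries of $B$, user $v$ whp obtains the vector $(b_{\sigma_w\sigma_v})_{w\le n}$. There are $K$ correct vectors, one for each class.

Finally, neighbours exchange their vectors. By (5), the $K$ most frequent vectors that a typical user receives are the correct ones. Her profile is the lexicographic rank of her own vector among them. The total number of rounds is at most $(1+3\varepsilon)D$.

**Rigid models.** Take $q=1$ and $t=t'=\lceil(1/2+\varepsilon)D\rceil$. After $t+K+1$ rounds, user $u$ can compute $T_g(w,w')$ in the graph $G-u$ for all her neighbours $w,w'$. Let $\hat\Gamma_g(w,w')$ be the nearest entry of $\Gamma_g$.

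A *$\delta$-fit* is a class $k$ together with an assignment $\chi$ of classes to the neighbours of $u$, such that

1. $\big||\chi^{-1}(j)|-\omega M_{kj}\big|\le\delta\omega$ for every $j$;
2. $\hat\Gamma_g(w,w')=\Gamma_g(\chi(w),\chi(w'))$ for both values of $g$, for all but $\delta\omega^2$ ordered pairs of neighbours.

Given $\sigma$, the set of neighbours of $u$ is independent of the coloured graph $G-u$. By Lemma 6, the expected number of wrongly estimated pairs is $o(\omega^2)$. Hence, for every fixed $\delta>0$, the true classes whp form a $\delta$-fit.

**Lemma 7.** *If $\delta$ is small enough in terms of $\alpha$ and $B$, any two $\delta$-fits $(k,\chi)$ and $(k',\chi')$ satisfy $k'=\pi(k)$ for some automorphism $\pi$.*

In a rigid model, the user therefore whp finds her own class by choosing any fit. This completes the proof of Theorem 1. ∎

### 4.3 Help from a Server

Suppose now that a server knows the graph and all the classes, but can only broadcast one message to everyone.

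**Theorem 3.** *Assume (1), and allow a broadcast of $N^\beta$ bits, where $0<\beta<1$. Consider the task in which a uniform user must output her own class whp. Its threshold is $(1-\beta)D$ in a symmetric model and $\min(1/2,1-\beta)D$ in a rigid model.*

*Proof.* Let $r\le(1-\beta-\varepsilon)D$. Fix the coins and apply Theorem 2 to the broadcast. At a cost of $o(1)$, we may take the user's labelled view from an independent state. In a symmetric model she then cannot distinguish $k$ from $\pi(k)$. In a rigid model with $r\le(1/2-\varepsilon)D$ as well, Lemma 4 shows that she cannot distinguish two classes in the same block.

For the upper bound, take $t=\lceil(1-\beta+2\varepsilon)D\rceil$ and $q=N^\varepsilon\omega^{-t}$. The server broadcasts the classes of the users in $R$, which whp takes at most $N^{\beta-\varepsilon+o(1)}$ bits. By Chebyshev's inequality and Lemma 5(a), whp
$$q^{-1}|S^1_t(u)\cap R\cap C_j|=H_t(j)+O(\omega^tN^{-\varepsilon/3}).$$
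Since $(2/|\mu_a|)^t=N^{o(1)}$, Lemma 5(b) lets user $u$ compute $y_a(\sigma_u)+o(1)$ for every $\mu_a\ne0$. By (3), these numbers determine her class. In a rigid model she may instead use the algorithm of Section 4.2. ∎

## 5 Conclusions

We have determined the first-order number of rounds needed for the profiling stage of [1] under (1). Symmetry between classes makes short profiles twice as slow to compute as they are in a rigid model. Longer profiles remove this cost at a precise rate: to first order, each factor $\omega$ in length saves one round, until the length reaches $\sqrt N$.

Two questions remain open here. Theorem 2 holds at constant degree, but our algorithms need $\omega\to\infty$, and the optimal trade-off at constant degree may depend on the eigenvalues of $M$. Also, outside resolved models, our schemes that beat $D$ rounds without a server use messages of polynomial size. We do not know whether short messages can achieve the same speed.

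## A Proof of Lemma 1

Fix $\sigma$ and a user $w$, and let $m_t$ count the users at distance $t$ from $w$. Given the exploration up to distance $t-1$, the number $m_t$ is at most a sum of independent Bernoulli variables with total mean at most $dm_{t-1}$. Hence, for $s\ge0$,
$$\mathbb E\,e^{sm_t}\le\mathbb E\,e^{d(e^s-1)m_{t-1}}.$$
Set $s_t=d^{-t}/3$ and $s_{j-1}=d(e^{s_j}-1)$. As long as $d^js_j\le1$, we have $d^{j-1}s_{j-1}\le d^js_j(1+2^{-j})$. Since $\prod_{j\ge1}(1+2^{-j})<3$, induction gives $s_0\le1$. Thus $\mathbb E\exp(m_t/(3d^t))\le e$, and
$$\mathbb P(m_t>12d^t\log N)\le eN^{-4}.$$
Take a union bound over $w$ and $t<N$, and use $\sum_{s\le t}d^s\le2d^t$. ∎

## B Proof of Lemma 2

Let $v_1,\dots,v_n$ be independent uniform users, and put $Y_j=X_r(v_j;x)$. The chain rule for mutual information gives
$$\sum_{i=0}^{n-1}I(W;Y_{i+1}\mid Y_1,\dots,Y_i)\le\ell\log2.$$
Fix $i$, and perform the resampling with users $v_1,\dots,v_i$. Given $Y_1,\dots,Y_i$, the state $\hat x$ has the same law as $x$ and is independent of $W$. So $X_r(v;\hat x)$ has the same conditional law as $Y_{i+1}$ and is conditionally independent of $W$.

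The $i$-th term of the sum is therefore the Kullback–Leibler divergence between the laws of
$$\big(W,Y_1,\dots,Y_i,X_r(v;x)\big)\quad\text{and}\quad\big(W,Y_1,\dots,Y_i,X_r(v;\hat x)\big).$$
Apply Pinsker's inequality, discard $Y_1,\dots,Y_i$, and average over $i$. By Jensen's inequality, the distance is at most $\sqrt{\ell\log2/(2n)}$. ∎

## C Proof of Lemma 3

Use the same set $S$ of chosen users in both steps. Let $I=\mathcal N_r(S)$ and $J=\mathcal N_{r+1}(S)$ in $G$, and define $I',J'$ likewise in $G'$.

**The conditional law.** Fixing the labelled views of $S$ is the same as fixing the classes on $J$ and the status of every pair meeting $I$. All pairs between $I$ and the complement of $J$ are non-edges. The probability of these non-edges depends on the classes outside $J$ only through their counts, which are already determined.

Consequently, the new classes are uniform among the partitions that agree with $\sigma$ on $J$. Given the new classes, the pairs not meeting $I$ are drawn independently with their usual probabilities.

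**Coupling the classes.** Put
$$J_0=\{w\in J\cap J':\sigma_w=\sigma'_w\},\qquad h=|J\setminus J_0|+|J'\setminus J_0|.$$
Draw a uniform partition $\zeta$ that agrees with $\sigma$ on $J_0$, and regard the users of $J_0$ as fixed.

Process each $w\in J\setminus J_0$ in turn. Among the users not yet fixed whose current class is $\sigma_w$, choose one uniformly, possibly $w$ itself. Such a user exists because the current partition has the same class sizes as $\sigma$ and agrees with it on the fixed users. Exchange her class with that of $w$, and then fix $w$. After each exchange, the law is invariant under permutations of the unfixed users. The result $\hat\sigma$ therefore has the required uniform law.

Construct $\hat\sigma'$ from the same $\zeta$, using $J'$ and $\sigma'$. The two results differ at no more than $2h$ users.

**Coupling the edges.** Use one common uniform variable for each pair that is redrawn. There are three kinds of pairs.

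- A pair meeting both $I$ and $I'$ is kept in both graphs. It differs only if it differed before.
- A pair meeting neither can differ only if an endpoint has different new classes and the pair is an edge of one of the new graphs. The expected number of these is at most $4dh$.
- A pair meeting $I$ but not $I'$ has an endpoint in $I\setminus I'$. It can differ only if it is an edge of $G$ or a redrawn edge of $\hat G'$. By typicality, these pairs and their mirror images contribute at most $(\Lambda d+d)|I\triangle I'|$ in expectation.

Let $e_0$ count the previously differing pairs that meet $I$. Since $d\ge2$,
$$\mathbb E[\Delta(\hat x,\hat x')\mid S]\le e_0+5dh+2\Lambda d\,|I\triangle I'|.\tag{6}$$

**Averaging over $S$.** Put $\theta=n\Delta(x,x')/N$. In either graph, typicality gives
$$\mathbb P\big(w\in\mathcal N_t(S)\big)\le n\Lambda d^t/N.$$
Hence $\mathbb E\,e_0\le2\Lambda d^r\theta$, and
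$$\mathbb E\,h\le\mathbb E|J\triangle J'|+2\,\mathbb E\,\#\{w\in J:\sigma_w\ne\sigma'_w\}\le\mathbb E|J\triangle J'|+2\Lambda d^{r+1}\theta.$$

If $w\in J\setminus J'$, a shortest path in $G$ from $S$ to $w$ uses an edge $yz$ that is absent from $G'$. For some $t\le r$, we then have $y\in\mathcal N_t(S)$ and $w\in\mathcal N_{r-t}(z)$ in $G$. Summing over the edge, its two orientations and $t$ gives
$$\mathbb E|J\setminus J'|\le2\,|G\setminus G'|\sum_{t=0}^r\frac{n\Lambda d^t}{N}\,\Lambda d^{r-t}.$$
Adding the mirror bound yields $\mathbb E|J\triangle J'|\le2(r+1)\Lambda^2d^r\theta$. The same argument gives this bound for $\mathbb E|I\triangle I'|$. Substituting into (6),
$$\mathbb E\,\Delta(\hat x,\hat x')\le(2+10+10+4)(r+1)\Lambda^3d^{r+2}\theta.\qquad∎$$

## D Proof of Lemma 4

Explore the views breadth first, given $\sigma$. Their expected total size is $O(\omega^{r+1})$, so whp it is at most $m=N^{1/2-\varepsilon/2}$. Stop the exploration if it exceeds this size.

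When a user of class $k$ is processed, her numbers of new neighbours in the classes $j$ are independent binomials with parameters $\alpha_jN-O(m)$ and $\omega b_{kj}/N$. These are within $O(m\omega/N)$ in total variation of Poisson variables with means $\omega M_{kj}$. The probability of an additional edge to a user already discovered is also $O(m\omega/N)$. The total error is $O(m^2\omega/N)=o(1)$.

The shapes of the views can thus be coupled whp with independent multitype Poisson Galton–Watson trees. The number of children in a block $P$ of the stable partition is Poisson with mean $\omega\sum_{j\in P}M_{kj}$, independently over blocks. This mean depends only on the block of $k$. By induction on depth, so does the law of the shape.

Finally, given only the classes of the roots, the law of $G$ is invariant under permutations of the other identifiers. Given the shapes, the identifiers in the views are therefore uniformly assigned, whatever the classes of the roots. ∎

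## E Proof of Lemma 5

Put $m_s=\|H_s\|_1$ and $e_s=H_{s+1}-\bar\omega H_sM$. Call step $s$ *good* if
$$\|e_s\|_1\le(\omega m_s)^{2/3}+\omega m_sN^{-\varepsilon/2}.$$
The row sums of $M$ lie in $(0,1]$. So if the steps before $s$ are good, then $(c\omega)^s\le m_s\le\omega^s$ for a constant $c>0$. For $s\le t+K$, at most $N^{1-\varepsilon+o(1)}$ users have then been discovered.

Given this exploration, $H_{s+1}(j)$ is binomial with mean
$$\bar\omega(H_sM)(j)\big(1+O(N^{-\varepsilon+o(1)})\big)$$
and variance at most $\omega m_s$. By Chebyshev's inequality, step $s$ fails with probability $O((\omega m_s)^{-1/3})$. These probabilities sum to $O(\omega^{-1/3})$. Thus whp all steps are good, which proves (a).

For (b), put $c_a=2/|\mu_a|$ and telescope:
$$\left|\frac{H_ty_a}{(\bar\omega\mu_a)^t}-y_a(\sigma_u)\right|\le\|y_a\|_\infty\sum_{s=1}^t\Big[(c_a\omega^{-1/3})^s+c_a^sN^{-\varepsilon/2}\Big]=o(1).$$
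Here we used $c_a^D=N^{o(1)}$.

For $s\ge t$ we have $\omega^s\ge N^\varepsilon$, so $\|e_s\|_1\le2\omega^{s+1}N^{-\varepsilon/3}$. Iterating at most $K$ times gives (c). ∎

## F Proof of Lemma 6

We first make the colours independent. For a pair with edge probability $p$, its colour-2 indicator can be coupled with a Bernoulli$(p/2)$ variable that is independent of its colour-1 indicator. The two disagree with probability $p^2/2$. Do this independently for all pairs.

By Lemma 5(a), exploring $S^2_{t'}(v)$ in the independent copy whp queries at most $2N\omega^{t'}$ pairs. Each newly queried pair has conditional probability at most $(\omega/N)^2$ of a disagreement. The two explorations therefore coincide whp, and we may work with the independent copy.

Let $H_s$ be the class counts of $S_s^1(u)$, and let $H'$ be those of $S^2_{t'}(v)$. Condition on the colour-1 graph and on $H'$, and assume that they satisfy the estimates of Lemma 5. By symmetry, the sets $S^2_{t'}(v)\cap C_k$ are independent uniform subsets of $C_k\setminus\{v\}$ of the given sizes.

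The count $Q_j=|S^1_{t+j}(u)\cap S^2_{t'}(v)\cap R|$ is thus a sum of indicators with non-positive covariances. Its variance is at most its mean, which equals
$$\frac qN\Big(H_{t+j}\,\mathrm{diag}(\alpha)^{-1}H'^\top+O(\omega^{t+t'+j}N^{-\varepsilon})\Big).$$
This mean is $O(q\omega^{t+t'+j}/N)$, and $q\omega^{t+t'+j}/N\ge N^\varepsilon$. Chebyshev's inequality, Lemma 5(c) and (2) now give, whp,
$$\frac Nq\,Q_j=\bar\omega^j\sum_a\mu_a^j(H_ty_a)(H'y_a)+O(\omega^{t+t'+j}N^{-\varepsilon/3}).$$
Multiply by $c_{g,j}\bar\omega^{-(t+t'+j)}$ and sum over $j$. By (4),
$$T_g(u,v)=\sum_{\mu_a\ne0}\mu_a^g\,\frac{H_ty_a}{(\bar\omega\mu_a)^t}\,\frac{H'y_a}{(\bar\omega\mu_a)^{t'}}+O(N^{-\varepsilon/3+o(1)}).$$
Lemma 5(b) gives the result. Deleting one user changes one class size by one, which is absorbed in the error terms here and in Appendix E. ∎

## G Proof of Lemma 7

Write $i\to j$ if more than $2\sqrt\delta\,\omega$ neighbours $w$ have $\chi(w)=i$ and $\chi'(w)=j$. The entries of $M$ are positive. For small $\delta$, the first condition of a fit therefore shows that every class has a successor and a predecessor.

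If $i\to j$ and $i'\to j'$, the two corresponding groups give more than $4\delta\omega^2$ ordered pairs. One of these satisfies the second condition for both fits. Hence
$$\Gamma_g(i,i')=\Gamma_g(j,j')\qquad(g=0,1).\tag{7}$$
Since $j'$ can be any class and $\Gamma_1=B$, two successors of $i$ have equal rows in $B$, and so they coincide. The relation is thus a surjective map, hence a permutation $\pi$. By (7), it preserves $B$ and $\Gamma_0$.

The sets $\chi^{-1}(i)$ and $\chi'^{-1}(\pi(i))$ differ by at most $4K\sqrt\delta\,\omega$ users. Thus $|M_{ki}-M_{k'\pi(i)}|\le2\delta+4K\sqrt\delta$. For small $\delta$ this forces $M_{ki}=M_{k'\pi(i)}$. Using $B=M\Gamma_0$, we get for every $j$
$$b_{k'\pi(j)}=\sum_iM_{k'\pi(i)}\,\Gamma_0(\pi(i),\pi(j))=b_{kj}=b_{\pi(k)\pi(j)}.$$
So $k'=\pi(k)$. Finally,
$$b_{ki}\,\alpha_i=M_{ki}=M_{\pi(k)\pi(i)}=b_{ki}\,\alpha_{\pi(i)},$$
and $b_{ki}>0$. Hence $\pi$ also preserves $\alpha$, and it is an automorphism. ∎
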